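# Convection-Diffusion Equation: A Sharp Characterization of Axiomatic Neural Network Evolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Bao and Shi derived a convection-diffusion equation from six assumptions on the map that takes a base classifier to a neural network, and asserted that the network is its unique solution. We show that this uniqueness fails among bounded uniformly continuous solutions in every dimension $d\ge2$. We then prove that the equation nevertheless determines the evolution. After removing one of the two temporal regularity conditions, the evolutions satisfying the assumptions correspond one-to-one to the convection-diffusion equations that admit a certain gradient estimate. The main ingredient is a maximum principle for Lipschitz subsolutions when the diffusion matrix is arbitrarily degenerate, Lipschitz in space and measurable in time. Nothing is assumed about its square root. The Lipschitz class of solutions cannot be enlarged in the Hölder or the Sobolev scale.

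## 1 Introduction

A residual network [14] updates its features by
$$x_{l+1}=x_l+\mathcal F(x_l,w_l),$$
which is an Euler step for an ordinary differential equation [15]. A classifier composed with the corresponding flow solves a transport equation, and noise in the layers adds a diffusion term. One can therefore regard a neural network (NN) as the image $u(\cdot,t)=\mathcal T_tf$ of a base classifier $f$ under an evolution.

Wang, Bao and Shi [1] (see also [2]) studied such evolutions with the axiomatic method of Alvarez, Guichard, Lions and Morel [3]. Their main theorem states that, under six assumptions, $u$ is the unique solution of
$$\partial_tu=Lu:=v(x,t)\cdot\nabla u+\sum_{i,j}\sigma_{ij}(x,t)\,\partial_{ij}u, \tag{1}$$
with Lipschitz coefficients and $\sigma\ge0$. Their proof identifies the form of the equation. It does not specify a class of solutions or give an argument for uniqueness. This leaves a basic question: *does the equation determine the evolution?*

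The difficulty is that $\sigma$ may degenerate, so that $\sqrt\sigma$ is only $\frac12$-Hölder. The standard theories stop short of this case.

- Comparison for Lipschitz viscosity solutions is known when $\sqrt\sigma\in C^{0,\lambda}$ with $\lambda>\frac12$. At $\lambda=\frac12$ the argument needs a solution with a continuous gradient [4, §5.A].
- Ishii's results on the equivalence of viscosity and distribution solutions [5] assume $\sigma\in C^{1,1}$.
- The degenerate Fokker–Planck theory treats rougher solutions, but needs a Sobolev square root [6] or two weak derivatives of $\sigma$ [7].
- The Yamada–Watanabe theorem reaches the exponent $\frac12$ in one dimension, and does not extend to higher dimensions [8].

In this paper we settle the endpoint case and answer the question affirmatively. Theorem 1 adds uniqueness and a converse to the representation in [1], and allows coefficients that are only measurable in time. It rests on a new maximum principle, Theorem 2. Theorem 3 shows that the class of solutions is optimal.

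## 2 Theoretical Results

Let $C_b^\infty$ be the space of smooth functions on $\mathbb R^d$ that are bounded together with all their derivatives. We consider maps $\mathcal T_{t,s}:C_b^\infty\to C_b$ for $0\le s\le t\le T$, with $\mathcal T_{s,s}=I$, and write $\mathcal T_t=\mathcal T_{t,0}$. The assumptions below come from [1] and are imposed from every initial time $s$. Section 3.2 compares the two formulations.

### 2.1 NN-type assumptions

**[Comparison Principle]** If $f\le g$, then $\mathcal T_{t,s}f\le\mathcal T_{t,s}g$.

**[Markov Property]** $\mathcal T_{t,r}=\mathcal T_{t,s}\circ\mathcal T_{s,r}$ for $r\le s\le t$.

**[Linearity]** Each $\mathcal T_{t,s}$ is linear and fixes the constant functions.

These are properties of composing a classifier with a stack of possibly random layers and then averaging.

### 2.2 PDE-type assumptions

**[Locality]** If $f$ and $g$ have the same derivatives of all orders at $x$, then $(\mathcal T_{t,s}f-\mathcal T_{t,s}g)(x)=o(t-s)$ as $t\downarrow s$.

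**[Spatial Regularity]** $\|\mathcal T_{t,s}\tau_hf-\tau_h\mathcal T_{t,s}f\|_\infty\le C_f|h|(t-s)$, where $\tau_hf=f(\cdot+h)$.

**[Temporal Regularity]** $\|\mathcal T_{t,s}f-f\|_\infty\le C_f(t-s)$.

Comparison and linearity make $\mathcal T_{t,s}$ a contraction in the supremum norm. Spatial regularity then shows that $\mathcal T_{t,s}f$ is Lipschitz. Thus $\mathcal T_{t,s}$ extends to the space $BUC$ of bounded uniformly continuous functions, and the Markov property refers to this extension.

We call $(v,\sigma)$ *admissible* if both functions are bounded, measurable, and Lipschitz in $x$ uniformly in $t$, and $\sigma$ is symmetric and positive semi-definite.

A *weak subsolution* is a continuous function $u$ on $\mathbb R^d\times[s,T]$ with $\nabla u\in L^1_{\rm loc}$ and $\partial_tu\le Lu$ in distributions. Here $\sigma_{ij}\partial_{ij}u$ means $\partial_j(\sigma_{ij}\partial_iu)-\partial_j\sigma_{ij}\,\partial_iu$. It is a *Lipschitz subsolution* if, in addition, $u$ is bounded and $\nabla u\in L^\infty_{\rm loc}(\mathbb R^d\times(s,T))$. Solutions are defined with equality.

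**Theorem 1.**

*(a) Under the six assumptions there is an admissible pair $(v,\sigma)$, unique up to a null set of times, with the following property. For every $s$ and $f\in C_b^\infty$, the function $u(\cdot,t)=\mathcal T_{t,s}f$ is the unique Lipschitz solution of (1) with $u(\cdot,s)=f$, and*
$$\|\nabla u(\cdot,t)-\nabla f\|_\infty\le C_f(t-s). \tag{2}$$

*(b) For $f\in BUC$, the function $\mathcal T_{t,s}f$ is the only uniform limit of Lipschitz solutions that has initial value $f$. In particular, two families that satisfy the assumptions and have the same coefficients coincide.*

*(c) Conversely, let $(v,\sigma)$ be admissible. Suppose that for every $s$ and $f\in C_b^\infty$ there is a Lipschitz solution with initial value $f$ satisfying (2), with $C_f$ independent of $s$. Then the solution operators satisfy all six assumptions.*

**Theorem 2.** *Let $(v,\sigma)$ be any admissible pair. Every Lipschitz subsolution $z$ satisfies*
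$$\sup z(\cdot,t)\le\sup z(\cdot,s),\qquad s\le t\le T.$$
*If the coefficients are also continuous in time, then weak and viscosity subsolutions coincide in the Lipschitz class. Hence comparison holds between Lipschitz viscosity subsolutions and supersolutions.*

**Theorem 3.** *Let $d\ge2$, $0<\gamma<1$ and $1\le p<\infty$. There are a time-homogeneous family satisfying the six assumptions and an $f\in C_b^\infty$ such that (1) has a second bounded solution $\tilde u\ne\mathcal T_tf$ with initial value $f$. Both are weak solutions and viscosity solutions. Moreover, $\tilde u$ is $\gamma$-Hölder and $\nabla\tilde u\in L^\infty_tL^p_{\rm loc}$.*

The proofs are in the Supplementary Information.

## 3 Discussion

### 3.1 Examples under framework

**Residual networks with noise.** Suppose that $(v,\sigma)$ is admissible and $\sigma=\Sigma\Sigma^\top$, with $\Sigma$ Lipschitz in $x$ uniformly in $t$. This is the form of the models of Gaussian noise injection and dropout in [1]. After smoothing $v$ and $\Sigma$, the usual estimate for stochastic differential equations gives $\operatorname{Lip}(\mathcal T_{t,s}g)\le C\operatorname{Lip}(g)$. The identity $\mathcal T_{t,s}f-f=\int_s^t\mathcal T_{t,r}L_rf\,dr$ then gives (2), uniformly in the smoothing. So Theorem 1(c) applies.

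**Split models.** Randomized smoothing and the COIN model of [1] switch from convection to diffusion at a fixed time. Their coefficients are discontinuous in $t$, as are those of a network with piecewise constant weights. Such coefficients are outside the conclusion of the theorem in [1], but Theorem 1 covers them.

### 3.2 More explanation on assumptions

For time-homogeneous families our assumptions are exactly those of [1]. Theorem 3 therefore applies to the original formulation. For other families there are three differences.

**[Locality] and [Spatial Regularity].** These are printed in [1] only for $s=0$, but the proof there needs them at later times too. For example, take the identity until time $T/2$, followed by the semigroup generated by $\tau_h-I$. This satisfies all the printed hypotheses, although its later generator is nonlocal.

**[Markov Property].** We compose in the order that corresponds to the initial value problem (1). The opposite order, printed in [1], reduces to ours on replacing $\mathcal T_{t,s}$ by $\mathcal T_{T-s,T-t}$.

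**[Temporal Regularity].** We omit the second inequality of [1]. Suppose it is imposed between arbitrary initial times, as $\|\mathcal T_{s+t,s}f-\mathcal T_{s'+t,s'}f\|_\infty\le C_f|s-s'|t$. Then the uniform boundedness argument and the formulas of Section B.1 also make the coefficients Lipschitz in time.

### 3.3 Extra Comments

Classical comparison arguments need extra regularity of only one of the two functions compared. At the endpoint $\sqrt\sigma\in C^{0,1/2}$ this is no longer enough, since one of the two solutions in Theorem 3 is Lipschitz.

Condition (2) is necessary and sufficient, but it is a condition on solutions. We do not give an equivalent pointwise condition on $(v,\sigma)$.

## 4 Conclusion

An evolution satisfying the six assumptions is determined by its convection and diffusion coefficients, and estimate (2) describes which coefficients occur. Solutions are unique in the Lipschitz class and can fail to be unique in each larger Hölder or Sobolev class.

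---

# Supplementary Information

## A Preliminaries

We write $M:X=\operatorname{tr}(MX)$ and use the Frobenius norm. For positive semi-definite matrices, $|\sqrt M-\sqrt{M'}|^2\le C_d|M-M'|$. Gradients and convolutions act in space only.

Let $\phi$ be the standard mollifier, proportional to $\exp(-1/(1-|x|^2))$ on the unit ball, and put $\hat\phi=\phi+|\nabla\phi|$. Then $\int_{B_1}\hat\phi^k\phi^{1-k}<\infty$ for every $k\ge1$. We write $\phi_\varepsilon=\varepsilon^{-d}\phi(\cdot/\varepsilon)$, and likewise $\hat\phi_\varepsilon$.

A continuous function $w$ is *quasi-decreasing* if $w(x,t)-Ct$ is nonincreasing in $t$ for some constant $C$. For such $w$, the derivative $\partial_tw$ exists almost everywhere and dominates the distributional derivative. Fatou's lemma gives $\partial_t(w*\phi_\varepsilon)\le(\partial_tw)*\phi_\varepsilon$ almost everywhere.

A *jet* of $z$ at $(x,t)$ is a triple $(a,p,X)$ such that, as $\xi\to0$ and $h\to0$ with $h\ge0$,
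$$z(x+\xi,t-h)\le z(x,t)-ah+p\cdot\xi+\tfrac12X\xi\cdot\xi+o(h+|\xi|^2).$$
Its *defect* is
$$\mathfrak d=a-\sigma(x,t):X-v(x,t)\cdot p.$$
A *Lebesgue time* is a Lebesgue point of $t\mapsto(v,\sigma)(\cdot,t)\in C(\bar B)$ for every ball $B$. Almost every time is a Lebesgue time.

The first lemma is a commutator estimate of the type used in [9, 6]. Put
$$[M,w]_\varepsilon=(M:\nabla^2w)*\phi_\varepsilon-M:\nabla^2(w*\phi_\varepsilon).$$

**Lemma 1.** *Let $M,\Sigma,w$ be Lipschitz. For every constant vector $p$,*
$$|[M,w]_\varepsilon|\le C_d\operatorname{Lip}(M)\,|\nabla w-p|*\hat\phi_\varepsilon. \tag{3}$$
*With $C$ depending on $d$, $\operatorname{Lip}\Sigma$ and $\operatorname{Lip}w$,*
$$|[\Sigma\Sigma^\top,w]_\varepsilon(y)|\le C\Big(\int|\Sigma(y)^\top\nabla w(x)|^2\phi_\varepsilon(y-x)\,dx\Big)^{1/2}+C\varepsilon. \tag{4}$$

*Proof.* Estimate (3) follows from
$$[M,w]_\varepsilon(y)=-\sum_{i,j}\int\partial_{x_j}\big\{(M_{ij}(x)-M_{ij}(y))\phi_\varepsilon(y-x)\big\}(\partial_iw-p_i)\,dx.$$
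For (4), put $D(x)=\Sigma(x)-\Sigma(y)$. The increment of $\Sigma\Sigma^\top$ is $D\Sigma(y)^\top+\Sigma(y)D^\top+DD^\top$. The last term contributes $O(\varepsilon)$. By symmetry of $\nabla^2w$, the first two contribute
$$-2\sum_{j,l}\int\partial_{x_j}\{D_{jl}(x)\phi_\varepsilon(y-x)\}\,(\Sigma(y)^\top\nabla w)_l\,dx.$$
Apply Cauchy–Schwarz and $\int\hat\phi^2/\phi<\infty$. ∎

Suppose that $z$ is continuous and Lipschitz in $x$ on a cylinder, and that $\partial_tz\le Lz-g$ weakly with $g$ bounded. By (3), the function $z_\varepsilon=z*\phi_\varepsilon$ satisfies
$$z_\varepsilon(y,t')-z_\varepsilon(y,t)\le\int_t^{t'}(Lz_\varepsilon-g*\phi_\varepsilon+e_\varepsilon)(y,s)\,ds,\qquad t<t'. \tag{5}$$
Here $0\le e_\varepsilon\le K_0$ uniformly for $\varepsilon\le1$, and $e_\varepsilon\to0$ at Lebesgue points of $\nabla z(\cdot,s)$.

**Lemma 2.** *Let $z$ be as above with $g=0$, let $\varphi\in C^2$, and let $\bar B$ be an interior ball. Suppose that, for all $t\in[t_1,t_2]$, the maximum $m(t)=\max_{\bar B}(z(\cdot,t)-\varphi)$ is attained only in $B$. Then*
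$$m(t_2)-m(t_1)\le\int_{t_1}^{t_2}\big(K_0+\max_{\bar B}L_t\varphi\big)dt.$$
*Moreover, every jet at an interior point and a Lebesgue time has defect at most $K_0$.*

*Proof.* For small $\varepsilon$, the maxima $m_\varepsilon$ of $z_\varepsilon-\varphi$ are also interior. At a maximizer for time $t'$ we have $\nabla z_\varepsilon=\nabla\varphi$ and $\nabla^2z_\varepsilon\le\nabla^2\varphi$. These derivatives of $z_\varepsilon$ are uniformly continuous, so (5) gives
$$m_\varepsilon(t')-m_\varepsilon(t)\le\int_t^{t'}(K_0+\max_{\bar B}L_s\varphi)\,ds+o(t'-t)$$
uniformly. Sum over a fine partition and let $\varepsilon\to0$.

Given a jet at $(x,t)$ and $\nu>0$, take $\varphi(x+\xi)=p\cdot\xi+\frac12(X+4\nu I)\xi\cdot\xi$ and a small ball centred at $x$. For small $h$ the maxima are interior and $m(t)-m(t-h)\ge(a-\nu)h$. Divide by $h$ and let $h\to0$. Then shrink the ball and let $\nu\to0$. ∎

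The next lemma is a form of the standard transfer of jets under sup-convolution [4].

**Lemma 3.** *Let $z$ be continuous and $U(y,t)=\max_x\{z(x,t)-\frac\lambda2|x-y|^2\}$. Suppose the maximizers are interior and $U$ is quasi-decreasing. For almost every $(y,t)$ the maximizer $x$ satisfies $\nabla U=\lambda(x-y)$, and the following holds. For all matrices $P,P'$ of equal size with $d$ rows, and all $\nu>0$, the function $z$ has a jet $(\partial_tU,\nabla U,Y)$ at $(x,t)$ with*
$$PP^\top:Y\le P'P'^\top:\nabla^2U+\lambda|P-P'|^2+\nu.$$
*The inequality defining this jet holds for both signs of $h$.*

*Proof.* A function that is convex in space and monotone in time has, almost everywhere, a Taylor expansion with remainder $o(|h|+|\xi|^2)$ [10, Appendix 2]. Apply this to $U+\frac\lambda2|y|^2-Ct$. At such a point, $\nabla U=\lambda(x-y)$ and $\nabla^2U\ge-\lambda I$. For $\nu'>0$ define
$$Y\xi\cdot\xi=\min_\zeta\big\{(\nabla^2U+\nu'I)\zeta\cdot\zeta+\lambda|\xi-\zeta|^2\big\}.$$
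The minimizer $\zeta$ is linear in $\xi$. Inserting it into
$$z(x+\xi,t-h)\le U(y+\zeta,t-h)+\tfrac\lambda2|x+\xi-y-\zeta|^2$$
gives the jet. To bound $PP^\top:Y$, take corresponding columns of $P$ and $P'$ as $\xi$ and $\zeta$ in the definition of $Y$, sum, and choose $\nu'$ small. ∎

The singular part of the distributional Hessian of $U$ is nonnegative, and that of its time derivative is nonpositive. Hence almost-everywhere lower bounds for $M:\nabla^2U-\partial_tU$, with $M\ge0$ Lipschitz in space, also hold in distributions.

**Lemma 4.** *Let $u$ be bounded and continuous, with $\nabla u\in L^\infty_{\rm loc}$. Suppose its sup-convolutions are quasi-decreasing and that, at almost every time, the jets supplied by Lemma 3 have nonpositive defect. Then $u$ is a weak subsolution.*

*Proof.* We work locally. Fix $p\in\mathbb Q^d$, take $\lambda=1/\varepsilon$, and put $U^p(y,t)=U(y-\varepsilon p,t)$. The maximizer satisfies $x-y=\varepsilon(\nabla U^p-p)=O(\varepsilon)$. Lemma 3, with $P=\sqrt{\sigma(x,t)}$ and $P'=\sqrt{\sigma(y,t)}$, gives
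$$\partial_tU^p-LU^p\le C|\nabla U^p-p|+O(\varepsilon)$$
in distributions, with $C$ independent of $p$.

As $\varepsilon\to0$ we have $U^p\to u$ locally uniformly. Wherever $u(\cdot,t)$ is differentiable, a first-order expansion in the maximization shows that $\nabla U^p\to\nabla u$. These gradients are bounded, so
$$\partial_tu-Lu\le C|\nabla u-p|.$$
The left side is therefore a measure with nonpositive singular part. Its density is at most $C\inf_{p\in\mathbb Q^d}|\nabla u-p|=0$. ∎

## B Proof of Theorem 1

As in [3, 1], we construct a generator and then identify it. We use Theorem 2, which is proved independently in Section C.

### B.1 Existence of infinitesimal generator

Put $\delta_{t,s}f=(\mathcal T_{t,s}f-f)/(t-s)$. Apply the Banach–Steinhaus theorem on the Fréchet space $C_b^\infty$ to the two regularity assumptions. Since $\tau_h\delta f-\delta f=(\tau_h\delta-\delta\tau_h)f+\delta(\tau_hf-f)$, there are $k$ and $C$ such that
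$$\|\delta_{t,s}f\|_{W^{1,\infty}}\le C\|f\|_{C^k}. \tag{6}$$
This proves (2).

Let $\omega_x(y)=|y-x|^2/(1+|y-x|^2)$. By (6), $\mathcal T_{t,s}\omega_x(x)\le C(t-s)$. A bounded Lipschitz function $g$ satisfies $|g-g(x)|\le C\|g\|_{W^{1,\infty}}(\varepsilon+\omega_x/\varepsilon)$ for every $\varepsilon>0$. Hence
$$\|\mathcal T_{t,s}g-g\|_\infty\le C\|g\|_{W^{1,\infty}}\sqrt{t-s}. \tag{7}$$
For $\Xi_{t,s}=\mathcal T_{t,s}f-f$, the Markov property, (6) and (7) give
$$\|\Xi_{t,r}-\Xi_{t,s}-\Xi_{s,r}\|_\infty=\|(\mathcal T_{t,s}-I)\Xi_{s,r}\|_\infty\le C_f(t-r)^{3/2}.$$
By the sewing lemma [11], a continuous function $\Xi$ with this bound admits a path $I_t$ such that $\|I_t-I_s-\Xi_{t,s}\|_\infty\le C_f'(t-s)^{3/2}$. In our case this path is Lipschitz. So for fixed $f$ and $x$ and almost every $t$, the limits
$$A_tf(x):=\lim_{h\downarrow0}\delta_{t+h,t}f(x)=\lim_{h\downarrow0}\delta_{t,t-h}f(x)$$
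exist and agree. By (6) and separability, one null set of times serves for all $x$ and all $f\in C_c^\infty$.

Let $0\le\chi\le1$ be a compactly supported smooth cutoff equal to $1$ near $x$. Locality gives $A_t\chi(x)=0$. Comparison gives $|\delta((1-\chi)f)(x)|\le-\|f\|_\infty\,\delta\chi(x)$ for either difference quotient. Thus the limits exist for all $f\in C_b^\infty$ and depend only on the germ of $f$ at $x$.

It follows that $A_tf(x)\ge0$ at a local minimum of $f$. If $f=O(|\cdot-x|^3)$, then $\varepsilon\omega_x\pm f$ has a local minimum at $x$ for every $\varepsilon>0$, so $A_tf(x)=0$. Put $s_i(y)=\sin(y_i-x_i)$. Taylor's formula now gives $A_t=L_t$, with
$$v_i(x,t)=A_ts_i(x),\qquad\sigma_{ij}(x,t)=\tfrac12A_t(s_is_j)(x).$$
The minimum property applied to $(\sum\xi_is_i)^2$ gives $\sigma\ge0$. The coefficients are measurable, and by (6) they are bounded and Lipschitz in $x$. We set them to zero at the exceptional times.

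### B.2 Second-order convection-diffusion equation

Let $u(\cdot,t)=\mathcal T_{t,s}f$ with $f\in C_b^\infty$. It is bounded, Lipschitz in $x$, and continuous by (7). We check the hypotheses of Lemma 4.

Choose a smooth nondecreasing function $\vartheta$ that is eventually constant, with $\vartheta(r)\le r$ and with equality for $r\le\operatorname{osc}f$. Then
$$u(\cdot,t)\le U(y,t)+\vartheta(\tfrac\lambda2|\cdot-y|^2).$$
Applying $\mathcal T_{t',t}$ and (6) gives $U(y,t')\le U(y,t)+C_\lambda(t'-t)$. So $U$ is quasi-decreasing.

Let $(a,p,X)$ be a jet at $(x,t)$, with $t$ not exceptional, and let $\nu>0$. Choose $g\in C_b^\infty$ whose value, gradient and Hessian at $x$ are $u(x,t)$, $p$ and $X+\nu I$. Taking $g$ large away from $x$, we can arrange that $u(\cdot,t-h)\le g-(a-\nu)h$ for all small $h>0$. Applying $\mathcal T_{t,t-h}$ and evaluating at $x$ gives $a-\nu\le A_tg(x)$. Letting $\nu\to0$ shows that the defect is nonpositive.

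Lemma 4, applied to $u$ and $-u$, shows that $u$ is a Lipschitz solution. By Theorem 2, two Lipschitz solutions differ by at most the supremum distance between their initial values. This gives uniqueness in (a), and also (b).

If the family solves (1) for an admissible pair, then (2) gives, for $\varphi\in C_c^\infty$,
$$\int(\mathcal T_{t,s}f-f)\varphi=\int_s^t\!\!\int\varphi\,L_rf\,dx\,dr+O((t-s)^2).$$
So the family determines that pair at its Lebesgue times.

### B.3 The converse

Define $\mathcal T_{t,s}f$ to be the given solution. Theorem 2 gives uniqueness, linearity, comparison, and the extension to $BUC$. It also shows that any Lipschitz solution with initial value $g\in BUC$ at time $s$ equals $\mathcal T_{t,s}g$. This yields the Markov property.

The barriers $f\pm C\|f\|_{C^2}(t-s)$ give temporal regularity. Spatial regularity follows from these barriers, (2), and the identity
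$$\mathcal T\tau_hf-\tau_h\mathcal Tf=(\mathcal T-I)(\tau_hf-f)-(\tau_h-I)(\mathcal Tf-f).$$
Finally, $|L\omega_x^2|\le C\omega_x$ and $|L\omega_x|\le C$, so $\omega_x^2+C(t-s)\omega_x+C^2(t-s)^2$ is a supersolution. If $f$ vanishes to infinite order at $x$, then $|f|\le C'\omega_x^2$, and hence $\mathcal T_{t,s}f(x)=O((t-s)^2)$. This is locality. ∎

## C Proof of Theorem 2

**Proposition 5.** *At a Lebesgue time in $(s,T)$, every jet of a Lipschitz subsolution has nonpositive defect.*

We first deduce Theorem 2. Let $\varphi=\nu\sqrt{1+|x|^2}$ and $m(t)=\max(z(\cdot,t)-\varphi)$. The function $m$ is continuous, and by Lemma 2 it is locally quasi-decreasing in $(s,T)$. For almost every $t$, the triple $(m'(t),\nabla\varphi,\nabla^2\varphi)$ is a jet at a maximizer. So $m'\le C\nu$. Integrating and letting $\nu\to0$ gives the maximum principle.

For continuous coefficients every time is a Lebesgue time, so Lipschitz weak subsolutions are viscosity subsolutions. Conversely, the sup-convolutions of a bounded viscosity subsolution satisfy $\partial_tU(y,\cdot)\le C_\lambda$ in the viscosity sense. They are therefore quasi-decreasing, and Lemma 4 applies. Comparison follows by subtracting weak inequalities.

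The proof of Proposition 5 has two parts. We first select a nearly extremal jet of positive defect, in the spirit of Preiss's selection of nearly maximal derivatives [12]. Extremality produces an extra term $\kappa|\nabla w|^2$ in the jet inequality. We then combine regularizations at all scales. Coarse scales gain from the extra term and fine scales gain from the equation, which leads to a contradiction.

### C.1 Selection of an extremal jet

Call a jet *bad* if it occurs at a Lebesgue time and has positive defect. Suppose bad jets exist. Choose one, at $(x_*,t_*)$, for which $n=\operatorname{rank}\sigma(x_*,t_*)$ is maximal. Multiply $z$ by a constant so that this jet has defect $8$.

Choose a $d\times n$ matrix $E$ with $E^\top\sigma(x_*,t_*)E>2I$. Let $F$ be the set of Lebesgue times $t$, in a small open interval about $t_*$, for which $E^\top\sigma(x_*,t)E>2I$. Since this is an open condition, every point of $F$ is a density point of $F$. For a small ball $B$ about $x_*$ we have $E^\top\sigma E\ge I$ on $B\times F$. On $B$ define
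$$\Sigma=\sigma E(E^\top\sigma E)^{-1/2}\quad(t\in F),\qquad\Sigma=0\quad(t\notin F),\qquad c=\sigma-\Sigma\Sigma^\top.$$
If $n=0$, the condition on $E$ is empty and $\Sigma=0$.

On $B\times F$ we have $\Sigma\Sigma^\top=\sqrt\sigma\,\Pi\sqrt\sigma$, where $\Pi$ is the orthogonal projection onto the range of $\sqrt\sigma E$. Thus $c\ge0$, and $c=0$ exactly where $\sigma$ has rank $n$. By maximality of $n$, *bad jets in $B\times F$ occur only where $c=0$.* Both $\Sigma$ and $c$ are bounded and uniformly Lipschitz in $x$.

Let $\Lambda_0\ge1$ bound $|\nabla z|$ on this cylinder, and put $\kappa=1/(7\Lambda_0^2)$. By Lemma 2, the quantity $\mathfrak d+\kappa|p|^2$ is bounded above over all jets in $B\times F$. Given a small $\delta>0$, choose a jet $(a_0,p_0,X_0)$ within $\delta$ of the supremum, and translate its base point to $(0,0)$. Its defect satisfies $\mathfrak d_0\ge8-\kappa\Lambda_0^2-\delta$.

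For $t\le0$ put
$$z_1=z-z(0,0)-a_0t-p_0\cdot x-\tfrac12(X_0+\delta I)x\cdot x+2\delta t+\int_t^0\mu,$$
where, with a large constant $K$ that may depend on $X_0$,
$$\mu(t)=K\Big(\mathbf 1_{F^c}(t)+\max_{\bar B}\big|(v,\sigma)(\cdot,t)-(v,\sigma)(\cdot,0)\big|\Big).$$
Since $0\in F$, we have $\int_t^0\mu=o(|t|)$. Therefore $z_1\le-\delta|x|^2/4$ on a small cylinder $\bar B_R\times[-t_0,0]$.

Let $\ell=v(0,0)-2\kappa p_0$ and
$$\mathcal P=\sigma:\nabla^2+\ell\cdot\nabla-\partial_t.$$
On jets we write $\mathcal P(a,q,Y)=\sigma:Y+\ell\cdot q-a$.

At almost every time, a jet $(a,q,Y)$ of $z_1$ corresponds to a jet of $z$ with slope $p=q+p_0+(X_0+\delta I)x$ and some defect $\mathfrak d$. For $K$ large and $R$ small, substitution gives $|q|\le3\Lambda_0$ and
$$\mathcal P(a,q,Y)\ge\mathfrak d_0-\mathfrak d-2\kappa p_0\cdot q+K\mathbf 1_{F^c}-C\delta, \tag{8}$$
with $C$ independent of $\delta$.

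For $t\in F$ and $R$ small, extremality gives $\mathfrak d_0-\mathfrak d\ge2\kappa p_0\cdot q+\kappa|q|^2-2\delta$. If also $c\ne0$, then $\mathfrak d\le0$, and the right side of (8) is at least $7-C\delta$. For $t\notin F$ we use $\mathfrak d\le K_0$ and the size of $K$. So, at almost every time,
$$\mathcal P(a,q,Y)\ge\kappa|q|^2-C\delta,\qquad\text{and}\qquad\mathcal P(a,q,Y)\ge4\ \text{ where }c\ne0.$$
The same substitution in $\partial_tz\le Lz$ gives $\mathcal Pz_1\ge4$ weakly.

Shrink the cylinder so that $z_1\ge-\delta/2$. Put $w=\Gamma(z_1)$, where $\Gamma(r)=r+r^2/(2\delta)$. Then $\frac12\le\Gamma'(z_1)\le1$ and
$$\mathcal Pw=\Gamma'(z_1)\mathcal Pz_1+\delta^{-1}\sigma\nabla z_1\cdot\nabla z_1.$$
This chain rule holds for jets. It also transfers the weak inequality: apply it to the mollified inequality (5) and pass to the limit. For $R$ small, the last term is at least $\delta^{-1}|\Sigma(0,t)^\top\nabla w|^2-\delta$.

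Thus $w$ has all the properties listed in the next proposition, with $\Lambda$ and $\kappa$ independent of $\delta$. That proposition therefore completes the proof of Proposition 5.

### C.2 Regularization at all scales

**Proposition 6.** *Given $d$, $\Lambda\ge1$ and $\kappa\in(0,1]$, there is $\delta_0>0$ such that the following is impossible for $0<\delta\le\delta_0$ on any cylinder $\bar B_R\times[-t_0,0]$.*

*The coefficients are bounded and measurable, $\ell$ is constant, and $\sigma=\Sigma\Sigma^\top+c$ with $c\ge0$. The number $\Lambda$ bounds $|\Sigma|$ and the spatial Lipschitz constants of $\sigma,\Sigma,c,\operatorname{tr}c$ and $w$. The function $w$ is continuous and nonpositive, and $w(x,0)=0$ if and only if $x=0$. With $Q(p)=\delta^{-1}|\Sigma(0,t)^\top p|^2$:*

- **(H1)** *At almost every time, all jets of $w$ satisfy $\mathcal P(a,p,X)\ge\kappa|p|^2+Q(p)-\Lambda\delta$.*
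- **(H2)** *At almost every time, all jets at points with $c\ne0$ satisfy $\mathcal P(a,p,X)\ge1+Q(p)$.*
- **(H3)** *$\mathcal Pw\ge1+Q(\nabla w)$ weakly.*

*Proof.* Write $\rho=\operatorname{tr}c$ and $\mathcal P_1=\mathcal P-c:\nabla^2$. Constants $C$ depend only on $d$ and $\Lambda$. We choose parameters in this order: a small $\eta=\eta(d,\Lambda,\kappa)$, then $\delta_0$, then a small radius $r$, and finally a large integer $N$. The symbol $e_N$ denotes functions with $0\le e_N\le C$ that tend to $0$ almost everywhere.

**Step 1: construction.** Put $\varepsilon_0=\min(\delta,R/7)$ and $\varepsilon_k=2^{-k}\varepsilon_0$. Shrink $t_0$ so that
$$\min_tw(0,t)\ge-\eta\varepsilon_0,\qquad2\min_tw(0,t)>\max_{|x|=\varepsilon_0/2,\ t}w(x,t). \tag{9}$$
For $|y|\le2\varepsilon_0$ define
$$U_k(y,t)=\max_{|x|\le6\varepsilon_0}\Big\{w(x,t)-\frac{\eta|x-y|^2}{\varepsilon_k}\Big\}-\eta\varepsilon_k\quad(0\le k<N),\qquad U_N=w-\eta\varepsilon_N.$$
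Comparison with $x=0$ shows that maximizers satisfy $|x-y|\le3\varepsilon_0$, so they are interior. For $|y|\le\varepsilon_0$ put $V_k=U_k*\phi_{\varepsilon_k}$. By (H3), Lemma 2 and (5), the functions $U_0,\dots,U_{N-1}$ and all the $V_k$ are quasi-decreasing.

Fix a smooth convex function $H$ with $H(s)=\max(s,0)$ for $|s|\ge1$. Let $\gamma_k=\eta\varepsilon_k/8$, and take successive smooth maxima:
$$W_0=V_0,\qquad W_k=W_{k-1}+\gamma_kH\Big(\frac{V_k-W_{k-1}}{\gamma_k}\Big),\qquad W=W_N.$$
These functions are quasi-decreasing and smooth in space. Define weights
$$\alpha_0=1,\qquad\alpha_k=H'\Big(\frac{V_k-W_{k-1}}{\gamma_k}\Big),\qquad\theta_k=\alpha_k\prod_{i>k}(1-\alpha_i).$$
Then $\theta_k\ge0$ and $\sum\theta_k=1$. For $k\ge1$ we have $W_k\ge\max(W_{k-1},V_k)$, with $W_k=W_{k-1}$ if $\alpha_k=0$. Also
$$\begin{aligned}\alpha_k>0&\ \Longrightarrow\ V_k>W_{k-1}-\gamma_k\ \text{ and }\ W_k\le V_k+\gamma_k,\\ \alpha_k<1&\ \Longrightarrow\ V_k<W_{k-1}+\gamma_k.\end{aligned} \tag{10}$$
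Since $V_k\le-\eta\varepsilon_k$, it follows that $V_N\le W\le0$.

The first derivatives of $W_k$ are the averages of those of $W_{k-1}$ and $V_k$ with weights $1-\alpha_k$ and $\alpha_k$. The Hessian is the corresponding average plus the nonnegative term
$$\gamma_k^{-1}H''\,(\nabla V_k-\nabla W_{k-1})^{\otimes2}, \tag{11}$$
which vanishes where $\alpha_k=0$.

**Step 2: active scales have small gradients.** Suppose $k<N$ and $\alpha_k(y,t)>0$. Let $D\varepsilon_k$ be the largest distance between a point $y'\in\bar B_{\varepsilon_k}(y)$ and a maximizer $x$ for $U_k(y',t)$. We claim that $D\le15$.

For $k=0$ this is already known. For $k\ge1$, choose a pair $(x,y')$ attaining the largest distance. Since $|\nabla U_k|\le2\eta D$ on the ball,
$$V_k(y)\le w(x)+\eta\varepsilon_k(-D^2+4D).$$
Using the same $x$ as a competitor for $U_{k-1}$ gives
$$V_{k-1}(y)\ge w(x)-\eta\varepsilon_k\big(\tfrac12(D+3)^2+2\big).$$
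By (10), $-D^2+4D>-\frac12(D+3)^2-2-\frac18$, which forces $D<15$.

Thus, wherever $\alpha_k>0$, we have $|\nabla U_k|\le30\eta$ on the ball, $|\nabla V_k|\le30\eta$, and $|\nabla^2V_k|\le C\eta/\varepsilon_k$. By induction and (11),
$$|\nabla W_j|\le30\eta,\qquad|\nabla^2W_j|\le C\eta/\varepsilon_j\qquad(j<N). \tag{12}$$

For the last level we claim that
$$\alpha_N|\nabla V_N|\le30\eta\,\alpha_N+e_N. \tag{13}$$
Let $y$ be a Lebesgue point of $\nabla w(\cdot,t)$ with value $p$, and write $\varepsilon=\varepsilon_{N-1}$. Then $\nabla V_N(y)\to p$ and $V_N(y)\le w(y)+o(\varepsilon)$. The competitor $x=y+\varepsilon p/(2\eta)$ gives
$$V_{N-1}(y)\ge w(y)+\frac{\varepsilon|p|^2}{4\eta}-2\eta\varepsilon+o(\varepsilon).$$
If $|p|>30\eta$, then (10) forces $\alpha_N=0$ for large $N$. This proves (13).

**Step 3: active scales are not flat.** Put $G_k=|\nabla U_k|^2*\phi_{\varepsilon_k}$ for $k<N$. We have $U_{k+1}\ge w-\eta\varepsilon_{k+1}$. Almost everywhere, the maximizer for $U_k$ lies at distance $\varepsilon_k|\nabla U_k|/(2\eta)$. Therefore
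$$U_{k+1}\ge U_k+\frac{\eta\varepsilon_k}2-\frac{\Lambda\varepsilon_k}{2\eta}|\nabla U_k|.$$
For $s\in[\varepsilon_{k+1},\varepsilon_k]$ we have $\phi_s\le2^d\phi_{\varepsilon_k}$, so $|\partial_s(U_k*\phi_s)|\le|\nabla U_k|*\phi_s\le2^d\sqrt{G_k}$. Hence
$$V_{k+1}\ge V_k+\tfrac12\eta\varepsilon_k-C\eta^{-1}\varepsilon_k\sqrt{G_k}.$$
If $\theta_k>0$, then $\alpha_k>0$ and $\alpha_{k+1}<1$, so (10) gives $V_{k+1}\le V_k+\eta\varepsilon_k/4$. Consequently, for a constant $C_0=C_0(d,\Lambda)\ge2$,
$$\theta_k>0,\ k<N\quad\Longrightarrow\quad\kappa G_k\ge2g,\qquad\text{where }g:=\kappa\eta^4/C_0. \tag{14}$$

**Step 4: inequalities at one scale.** Let $\Phi$ have Lipschitz constant at most $C$, and let $|y|,\varepsilon\le\varepsilon_0$. Since $\varepsilon_0\le\delta$, estimate (4) and Young's inequality give
$$|[\Sigma\Sigma^\top,\Phi]_\varepsilon(y)|\le\tfrac12\,Q(\nabla\Phi)*\phi_\varepsilon(y)+C\delta. \tag{15}$$

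At almost every $(y,t)$ with $k<N$ and $\alpha_k>0$, we claim that
$$\mathcal PV_k\ge-C, \tag{16}$$
$$\mathcal PV_k\ge1-C\eta+Q(\nabla V_k)\qquad\text{if }\rho(y,t)\ge17\Lambda\varepsilon_k, \tag{17}$$
$$\mathcal P_1V_k\ge\kappa G_k-C\delta+\tfrac12Q(\nabla V_k)\qquad\text{if }\rho(y,t)\le68\Lambda\varepsilon_k. \tag{18}$$

Apply Lemma 3 at points $y'\in B_{\varepsilon_k}(y)$, with $\lambda=2\eta/\varepsilon_k$. By Step 2, the maximizer satisfies $|x-y'|\le15\varepsilon_k$ and $|x-y|\le16\varepsilon_k$.

First take $P=\sqrt{\sigma(x)}$ and $P'=\sqrt{\sigma(y')}$. Then $\lambda|P-P'|^2\le C\eta$, and (H1) gives $\mathcal PU_k\ge-C$ on the ball. Under the condition in (17) we have $\rho(x)>0$, so (H2) gives $\mathcal PU_k\ge1-C\eta+Q(\nabla U_k)$. By (3), mollification costs at most $C\eta$. Jensen's inequality now yields (16) and (17).

For (18), take $P=(\Sigma(x),\sqrt{c(x)})$ and $P'=(\Sigma(y'),0)$. Then
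$$\lambda|P-P'|^2\le C\eta\varepsilon_k+2\eta\rho(x)/\varepsilon_k.$$
If $c(x)=0$, this error is at most $C\delta$, and we use (H1). Otherwise it is at most $C\eta$, and we use (H2) together with $1-C\eta\ge\kappa(30\eta)^2$. In both cases
$$\mathcal P_1U_k\ge\kappa|\nabla U_k|^2+Q(\nabla U_k)-C\delta.$$
Mollifying and using (15) proves (18).

At the last level, (H3) and (5) give
$$\mathcal PV_N\ge1-e_N+Q(\nabla V_N). \tag{19}$$

**Step 5: combination of scales.** Call $k$ *fine* at $(y,t)$ if $k=N$ or $\rho(y,t)\ge17\Lambda\varepsilon_k$. Let $\Theta$ be the sum of the $\theta_k$ over the fine indices. Define
$$S_j=\{17\Lambda\varepsilon_j\le\rho\le68\Lambda\varepsilon_j\}\quad(0\le j<N-1),\qquad S_{N-1}=\{\rho\le68\Lambda\varepsilon_{N-1}\}.$$
On $S_j$ every $k>j$ is fine, so $\Theta_j:=\sum_{k>j}\theta_k\le\Theta$. By the positivity of (11),
$$\mathcal P_1W+c:\nabla^2(W-W_j)\ge\sum_{k\le j}\theta_k\mathcal P_1V_k+\sum_{k>j}\theta_k\mathcal PV_k-\Theta_j\,c:\nabla^2W_j.$$
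We estimate the terms with positive weight on $S_j$.

- For $k\le j$, (14) and (18) give $\mathcal P_1V_k\ge g+\frac12Q(\nabla V_k)$ once $\delta$ is small.
- If such a $k$ is also fine, then (17) and $|c:\nabla^2V_k|\le C\eta$ give $\mathcal P_1V_k\ge1-C\eta+Q(\nabla V_k)$.
- For $k>j$, we use (17) or (19).
- By (12), $|c:\nabla^2W_j|\le C\eta$.

Since $Q$ is convex and $\eta$ is small, it follows that
$$\mathcal P_1W+c:\nabla^2(W-W_j)\ge(1-\Theta)g+\tfrac34\Theta+\tfrac12Q(\nabla W)-e_N\quad\text{a.e. on }S_j. \tag{20}$$
Moreover, $\nabla(W-W_j)=\sum_{k>j}\theta_k(\nabla V_k-\nabla W_j)$, so Step 2 gives
$$|\nabla(W-W_j)|\le60\eta\Theta+e_N\quad\text{on }S_j. \tag{21}$$

Let $\chi_j$, for $0\le j<N$, be the piecewise linear hat functions of $\rho$ with nodes $34\Lambda\varepsilon_j$. The last one is taken equal to $1$ below its node. They sum to $1$ where $\rho\le34\Lambda\varepsilon_0$. Each $\chi_j$ is supported in $S_j$ and has $|\nabla\chi_j|\le C/\varepsilon_j$. Each point lies in at most three of the sets $S_j$.

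Fix $r<\varepsilon_0/2$ and a time $t$ at which (20) holds for almost every $y$. Let $|\bar y|\le\varepsilon_0/2$ with $c(\bar y,t)=0$, and write $\varphi=\phi_r(\bar y-\cdot)$ and $\hat\varphi=\hat\phi_r(\bar y-\cdot)$. On their support $|c|\le\rho\le\Lambda r$, so
$$|\nabla(\varphi\chi_jc)|\le C\hat\varphi\,\mathbf 1_{S_j}.$$
Integrate by parts and use (21). Young's inequality, in the form $C\eta\hat\varphi\le\frac14\varphi+C'\eta^5\hat\varphi^5\varphi^{-4}$, then gives
$$\Big|\sum_j\int\varphi\chi_j\,c:\nabla^2(W-W_j)\Big|\le\tfrac14\int\varphi\Theta+C\eta^5+\bar e_N(t).$$
Here $\bar e_N(t)=Cr^{-d}\int_{B_{\varepsilon_0}}e_N\,dy$, so $\int\bar e_N\,dt\to0$ for fixed $r$. We fix $\eta$ so small that also $C\eta^5\le g/2$. This is possible because $g$ is of order $\eta^4$.

Multiply (20) by $\varphi\chi_j$, sum over $j$, and integrate. Since $(1-\Theta)g+\Theta/2\ge g$, we obtain
$$(\mathcal P_1W)*\phi_r(\bar y)\ge\tfrac12g+\tfrac12Q(\nabla W)*\phi_r(\bar y)-\bar e_N(t).$$
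Put
$$\widetilde W=W*\phi_r,\qquad\dot W=(\partial_tW)*\phi_r,\qquad J=\sigma:\nabla^2\widetilde W+\ell\cdot\nabla\widetilde W-\dot W.$$
By (15), for small $\delta$, almost every $t$, and every $|\bar y|\le\varepsilon_0/2$,
$$J(\bar y,t)\ge\tfrac14g-\bar e_N(t)\qquad\text{if }c(\bar y,t)=0. \tag{22}$$
Without any condition on $c$, we have $\mathcal PW\ge\sum\theta_k\mathcal PV_k\ge-C$ by (16) and (19). So (3) gives
$$J(\bar y,t)\ge-C_1,\qquad C_1=C_1(d,\Lambda)\ge1. \tag{23}$$

**Step 6: contradiction.** Let $b=1/(2C_1)$ and
$$m(t)=\max_{|x|\le\varepsilon_0/2}(w+b\widetilde W)(x,t)\le0.$$
We have $\widetilde W\le0$ and $\widetilde W(0,t)\ge w(0,t)-C(r+\varepsilon_N)$. By (9), for small $r$ and large $N$, every function $w(\cdot,t)+b\widetilde W(\cdot,t')$ attains its maximum over this ball only in the interior. The function $\widetilde W$ is quasi-decreasing and bounded in $C^2_x$, so Lemma 2 shows that $m$ is quasi-decreasing.

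For almost every $t$, take a maximizer $\bar y$. By Fatou's lemma,
$$\widetilde W(x,t-h)\ge\widetilde W(x,t)-h\dot W(\bar y,t)-o(h)\qquad\text{as }x\to\bar y,\ h\downarrow0.$$
Since $w\le m-b\widetilde W$, the triple $(m'-b\dot W,-b\nabla\widetilde W,-b\nabla^2\widetilde W)$ is a jet of $w$ at $(\bar y,t)$. The value of $\mathcal P$ on this jet is $-m'-bJ$.

If $c(\bar y,t)\ne0$, then (H2) and (23) give $m'\le-\frac12$. If $c(\bar y,t)=0$, then (H1) and (22) give $m'\le\Lambda\delta-bg/4+\bar e_N$. Require $\Lambda\delta_0\le bg/8$. In both cases $m'\le-bg/8+\bar e_N$, and integration gives
$$-C(r+\varepsilon_N)\le m(0)\le-\frac{bg\,t_0}8+\int_{-t_0}^0\bar e_N\,dt.$$
Letting $N\to\infty$ and then $r\to0$ gives a contradiction. ∎

## D Proof of Theorem 3

First let $d=2$, with polar coordinates $(r,\theta)$. Choose $0<\beta<\min(1-\gamma,2/p)$. Let $\psi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Take
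$$v=0,\qquad\sigma=r\psi(r)\,(e_r\otimes e_r+\beta\,e_\theta\otimes e_\theta).$$
This pair is admissible. Near the origin the radial part of $L$ is Feller's operator $r\partial_r^2+\beta\partial_r$ [13]. The two solutions will correspond to reflection and absorption at the origin.

### D.1 The evolution

We have
$$L+\varepsilon\Delta=a\partial_r^2+b\partial_r+\frac br\partial_\theta^2,\qquad a=r\psi+\varepsilon,\quad b=\beta\psi+\frac\varepsilon r,$$
and $b'\le0$. In Cartesian coordinates this operator is uniformly elliptic with bounded Lipschitz coefficients. Let $S_t^\varepsilon$ be its classical semigroup.

Let $G\in C_c^\infty(0,\infty)$ be real with $|G'|\le1$. Rotation invariance gives $S_t^\varepsilon(Ge^{in\theta})=Z(r,t)e^{in\theta}$, where
$$Z_t=aZ''+bZ'-n^2bZ/r.$$
If $n\ne0$, then $Z(0,t)=0$ and $r$ is a supersolution, so $|Z|\le r$. If $n=0$, then $Z'(0,t)=0$. In either case $P=Z'$ is bounded, satisfies $|P(0,t)|\le1$, and solves
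$$P_t=aP''+(a'+b)P'-\Big(|b'|+\frac{n^2b}r\Big)P+n^2\Big(|b'|+\frac br\Big)\frac Zr.$$
The constants $\pm(1+n^2)$ are barriers. By approximation and linearity,
$$\|\nabla S_t^\varepsilon(Ge^{in\theta})\|_\infty\le C(1+n^2)\|G'\|_\infty$$
for every compactly supported Lipschitz function $G$ on $[0,\infty)$ with $G(0)=0$.

For $f\in C_b^\infty$, the function $Lf$ is $r\psi(r)$ times a smooth function of $(r,\theta)\in[0,\infty)\times\mathbb S^1$. Summing its angular Fourier series gives $\|\nabla S_t^\varepsilon Lf\|_\infty\le C\|f\|_{C^k}$ for a fixed $k$, uniformly in $\varepsilon$ and $t$. The functions
$$u^\varepsilon=f+\int_0^tS_s^\varepsilon Lf\,ds$$
are therefore equi-Lipschitz in $(x,t)$ and satisfy (2). They solve $\partial_tu^\varepsilon=Lu^\varepsilon+\varepsilon\Delta(u^\varepsilon-f)$. A subsequential limit is a Lipschitz solution satisfying (2).

Theorem 1(c) gives a time-homogeneous family satisfying the six assumptions. By Theorem 2, $\mathcal T_tf$ is also a viscosity solution.

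### D.2 The second solution

Let $f\ge0$ be smooth, radial, nonzero, and compactly supported in $\{0<r<1\}$. Solve
$$Z_t=aZ''+\beta\psi Z'\quad(r>0),\qquad Z(0,t)=0,\qquad Z(\cdot,0)=f.$$
The maximum principle gives $0\le Z\le\|f\|_\infty$ and $|Z_t|\le C_f$, uniformly for $\varepsilon\le1$.

Put $q(r)=\exp\int_r^2\beta\psi/a$. Then $1\le q\le\max(1,(2/r)^\beta)$. The function $P=Z'/q$ satisfies $Z_t=aqP'$. Hence $P_t=(aqP')'/q$ and $P'(0,t)=0$, so
$$|Z'|\le\|f'\|_\infty\max(1,(2/r)^\beta).$$
As $\varepsilon\to0$, a subsequence converges locally uniformly to a radial function $\tilde u$ with the same bounds. In particular, $\tilde u$ is $\gamma$-Hölder, $\nabla\tilde u\in L_t^\infty L^p_{\rm loc}$, and $\tilde u(0,t)=0$.

Away from the origin, $\tilde u$ is a weak solution and a viscosity solution by stability. A smooth test function touching it at $(0,t)$ has zero time derivative there, and $\sigma(0)=0$. So the viscosity inequalities hold at the origin too. Cutting off a ball of radius $\varrho$ in the weak formulation costs at most $C\iint_{|x|<\varrho}(|\tilde u|+|\nabla\tilde u|)$, because $|\sigma|\le Cr$. This tends to zero, so $\tilde u$ is a weak solution everywhere.

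In $0<r<1$ the function $\tilde u$ is a classical solution, and by the strong maximum principle it is positive for $t>0$. For $t_1>0$ and $0<\varrho<\frac12$, the function
$$h=r^{1-\beta}\big(r+(2-\beta)(t-t_1)-\varrho\big)$$
solves the same equation there. A small positive multiple of $h$ lies below $\tilde u$ on the parabolic boundary of $(0,\frac12)\times(t_1,T)$, and hence inside. Taking $t_1$ and $\varrho$ small shows that, for each $t>0$,
$$\tilde u(r,t)\ge c_t\,r^{1-\beta}\quad\text{near }r=0,\qquad c_t>0.$$
Thus $\tilde u$ is not Lipschitz, and it differs from $\mathcal T_tf$.

For $d>2$, let $L$ act on the first two coordinates and treat the others as a parameter $\xi$. The estimates of Section D.1 are uniform in $\xi$. Estimate (2) in the remaining directions follows from
$$\|(\mathcal T_t-I)(f(\cdot,\xi)-f(\cdot,\xi'))\|_\infty\le C_f\,t\,|\xi-\xi'|.$$
The same two solutions, taken independent of $\xi$, complete the proof. ∎
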